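# A dichotomy for unsplittable flow on trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which tree topologies allow a constant-factor approximation for the Unsplittable Flow problem (UFP) with a linear objective and arbitrary demands. The comb number of a tree is the largest $t$ such that the tree contains a comb with $t$ teeth of length $t$. We give a randomized polynomial-time $O(t)$-approximation on trees of comb number $t$, which is a constant ratio for caterpillars and spiders. Conversely, every constant ratio is NP-hard to achieve on combs, even for upward instances. Hence, if NP ≠ RP, a contraction-closed class of trees admits a randomized constant-factor approximation exactly when its comb number is bounded. In terms of pathwidth, the boundary lies between 1 and 2. For upward instances on combs we also prove hardness $\Omega(\sqrt{\log\log n})$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. The hard instances have exponentially large demands.

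**Keywords** Unsplittable flow · Trees · Approximation algorithms · Hardness of approximation

**Mathematics Subject Classification** 68W25 · 68Q17 · 90C27

## 1 Introduction

In the Unsplittable Flow problem (UFP), tasks compete for the capacity of a network. Each task needs a fixed amount of bandwidth along a path, and we want a most profitable set of tasks that fit together. On a path the problem is well understood. Bonsma, Schulz and Wiese [4] gave the first constant-factor approximation, and a PTAS is now known [12].

Bonsma et al. asked whether a constant factor is possible on trees. It is possible under the no-bottleneck assumption, which says that no demand exceeds the smallest capacity [8]. Without this assumption, the best published ratio we know of is $O(\log^2 n)$, due to Chekuri, Ene and Korula [7].

Adamaszek, Chalermsook, Ene and Wiese [1] studied two settings between paths and general trees. The first is bounded pathwidth. On trees of pathwidth $k$ they obtain the ratio $O(k\log n)$, even for submodular objectives, and thus $O(\log n)$ on caterpillars and spiders. The second is the class of *upward instances*, in which the tree is rooted and every task joins a vertex to one of its descendants. They prove that these instances are APX-hard but have a QPTAS when the demands are quasi-polynomially bounded. Their work leaves open whether either setting admits a constant ratio, and it suggests a broader question:

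*How far can a tree be from a path before constant-factor approximation is lost?*

**Our contributions.** We answer this question for linear objectives. A *comb* is a path, called the *spine*, together with vertex-disjoint paths, called *teeth*, each of which meets the spine only in one of its own ends. The *comb number* of a tree is the largest $t$ such that some subgraph is a comb with $t$ teeth of $t$ edges each.

**Theorem 1** *Assume NP ≠ RP, and let $\mathcal C$ be a class of trees closed under edge contraction. UFP on $\mathcal C$ has a randomized polynomial-time constant-factor approximation if and only if the comb number is bounded on $\mathcal C$. The same holds for upward instances on $\mathcal C$.*

Closure under contraction is natural here, since giving an edge a huge capacity has the same effect as contracting it. The two directions of Theorem 1 come from the following quantitative results.

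**Theorem 2** *UFP on trees has a randomized polynomial-time $O(\min\{t,\log n\})$-approximation, where $t$ is the comb number of the tree.*

The main ingredient is a constant-factor approximation for *intersecting instances*, in which all tasks pass through one vertex. The earlier ratios for this case were $O(\log n)$ [7] and $O(k)$ [1]. We use a contention resolution scheme in the sense of [9]. Each sampled task draws a feasible solution containing it, and that solution determines which other tasks it tolerates.

**Theorem 3** *There is a constant $c>0$ such that the following hold for upward instances on combs.*

*(a) For every sufficiently large fixed $t$, it is NP-hard to approximate UFP within $c\log t$, even if every tooth has at most $t$ edges and the comb number is at most $t$.*

*(b) There is no polynomial-time $c\sqrt{\log\log n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

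Combs have pathwidth at most 2 and maximum degree at most 3. So, unless P = NP, no constant ratio is possible even when both restrictions of [1] are imposed together. In particular, the question of [4] has a negative answer. Our demands are exponentially large. By the QPTAS of [1], part (a) cannot hold for quasi-polynomially bounded demands unless NP has quasi-polynomial-time algorithms.

The reduction proceeds in rounds. Each round builds a group Steiner problem in which the cost of an edge is paid by giving up profit from earlier rounds. The underlying recursive composition, and its analysis as a branching process, are ideas of Halperin and Krauthgamer [14] and Halperin et al. [13]. We prove the version that we need.

We do not determine the exact dependence on $t$, which lies between $\Omega(\log t)$ and $O(t)$.

**Other related work.** UFP on trees is APX-hard already with unit demands [11], and Harb [15] recently improved the integrality gap bound for that case. With general demands, the natural LP has gap $\Omega(n)$ on paths [6]. Friggstad and Gao [10] show that adding all rank constraints still leaves a gap of $\Omega(\sqrt{\log n})$ on trees, even when all tasks share an endpoint. Parameterized algorithms are given in [16].

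## 2 Preliminaries

**Problem definition.** An instance consists of a tree $T$ with capacities $u_e$ and a set of tasks. Task $i$ has a path $P_i$, a demand $d_i$ and a rational weight $w_i>0$. Capacities and demands are positive integers written in binary. A set $S$ of tasks is *feasible* if $\sum_{i\in S:\,e\in P_i}d_i\le u_e$ for every edge $e$. We write OPT for the maximum weight of a feasible set, and $n$ for the number of vertices plus the number of tasks.

We assume that every single task is feasible. The *$y$-load* of a set $A$ on an edge $e$ is $\sum_{i\in A:\,e\in P_i}d_iy_i$. Guarantees of randomized algorithms refer to the expected weight of the output, which is always feasible.

**Results that we use.** UFP on a path has a polynomial-time $O(1)$-approximation [4]. By centroid decomposition, an $\alpha$-approximation for intersecting instances yields an $O(\alpha\log n)$-approximation for all instances on trees [7].

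A *formula* is a list of ordered triples of variables, called clauses, in which a variable may be repeated. An assignment *satisfies* a clause if exactly one of its three positions is true. There is a constant $\varepsilon_0\in(0,1)$ for which it is NP-hard to distinguish

- *yes-formulas*, where some assignment satisfies all clauses, from
- *no-formulas*, where every assignment fails on at least an $\varepsilon_0$ fraction of the clauses.

This follows from the PCP theorem [2] by replacing each 3SAT clause with a constant-size gadget of positive 1-in-3 constraints [17].

## 3 An algorithm for trees without large combs

We treat intersecting instances in Sect. 3.1 and instances that stay close to a path in Sect. 3.2. In Sect. 3.3 we reduce the general case to these two.

### 3.1 Intersecting instances

**Theorem 4** *Intersecting instances have a randomized polynomial-time $O(1)$-approximation.*

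Root $T$ at a vertex common to all paths. Call an instance *rooted* if every path has the root as an endpoint, where paths without edges are allowed.

**Reduction to two rooted instances.** Give each edge at the root, together with the subtree below it, a uniformly random color from $\{1,2\}$. Discard the tasks that use two root edges of the same color. In expectation, at least half of the optimum remains. Restricting all remaining paths to color 1, or to color 2, gives rooted instances $I_1$ and $I_2$ on the same tasks. A set is feasible exactly when it is feasible in both. From now on OPT refers to the remaining tasks.

**Lemma 1** *In polynomial time we can compute explicit distributions over the feasible sets of $I_1$ and of $I_2$ whose marginals $y^1,y^2$ satisfy $\sum_iw_i\min\{y^1_i,y^2_i\}\ge\mathrm{OPT}/4$.*

*Proof* A rooted instance has a 2-approximation for any nonnegative weights. Round the weights down to multiples of $w_{\max}/(2n)$. For each vertex $v$ and each total weight, compute the least total demand of a set of tasks that end in the subtree of $v$, have this weight, and respect the capacities in that subtree. These tables are combined bottom-up as for knapsack, discarding entries that exceed the capacity of the parent edge.

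We now use online gradient descent [18]. Let $\eta=1/(4n)$, start with $\lambda_i=1/2$ for all $i$, and run $\eta^{-2}$ rounds. In each round, compute 2-approximate solutions of $I_1$ for the weights $\lambda_iw_i$ and of $I_2$ for the weights $(1-\lambda_i)w_i$. Their incidence vectors $a,b$ satisfy
$$\sum_iw_i\big(\lambda_ia_i+(1-\lambda_i)b_i\big)\ge\mathrm{OPT}/2.\tag{1}$$
Then replace $\lambda_i$ by the point $\lambda_i'$ of $[0,1]$ closest to $\lambda_i-\eta(a_i-b_i)$. For $\lambda^*\in\{0,1\}$ we have
$$(\lambda_i'-\lambda^*)^2\le(\lambda_i-\lambda^*)^2-2\eta(a_i-b_i)(\lambda_i-\lambda^*)+\eta^2.$$
So the average of $(a_i-b_i)(\lambda_i-\lambda^*)$ over the rounds is at most $\eta$.

Take the uniform distributions over the computed solutions. The average of $\lambda_ia_i+(1-\lambda_i)b_i$ is then at most $\min\{y^1_i,y^2_i\}+\eta$. The lemma follows from (1) and $\eta\sum_iw_i\le\mathrm{OPT}/4$. □

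**Lemma 2** *Consider a rooted instance and an explicit distribution over its feasible sets, with marginals $y$. Let $\varepsilon\le1/16$, and let $R$ contain each task $i$ independently with probability at most $\varepsilon y_i$. In randomized polynomial time we can find a feasible subset of $R$ that omits each task $i$ with probability at most $97\varepsilon$, conditioned on $i\in R$.*

*Proof* An edge $e\in P_j$ is *tight* for $j$ if $d_j>u_e/2$. In a feasible set $B$, each edge is tight for at most one task. Among the edges of $P_i$ that are tight for a task of $B$, take the deepest, and call the corresponding task $\ell(i,B)$. If there is no such edge, put $\ell(i,B)=\bot$.

Let $B$ have the given distribution. For each $j$ with $y_j>0$, independently draw $B_j$ from the distribution of $B$ conditioned on $j\in B$. We say that $j$ *admits* $i$ if $i\ne j$ and $\ell(i,B_j)\ne j$.

**Claim 1** *Let $e$ be tight for $j$, and let $s=u_e-d_j$. The tasks admitted by $j$ have $y$-load at most $2s$ on $e$. Each of them that uses $e$ has demand less than $2s$.*

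Let $i$ be admitted by $j$ and use $e$. Then $j'=\ell(i,B_j)$ is a task other than $j$ with a tight edge on $P_i$ below $e$. Since paths start at the root, $j'$ uses $e$, and $i$ uses the highest tight edge of $j'$. That edge has capacity less than $2d_{j'}$. Thus $d_i<2d_{j'}$, and all tasks $i$ with the same $j'$ have total $y$-load less than $2d_{j'}$. Since $B_j$ is feasible, the demands of the tasks $j'$ sum to at most $s$. This proves the claim.

**Alteration.** We reject $i\in R$ in each of the following cases.

1. Some $j\in R\setminus\{i\}$ does not admit $i$.
2. On some edge $e\in P_i$ that is not tight for $i$, the tasks of $R$ with demand at most $d_i$ have total demand above $u_e$.
3. Some $j\in R$ admits $i$, and on some edge $e\in P_i$ that is tight for $j$, the tasks of $R$ that are admitted by $j$ and have demand at most $d_i$ have total demand above $u_e-d_j$.

The surviving tasks are feasible. Suppose that $e$ is tight for a survivor $j$. Then $j$ admits all other survivors, and rule 3, applied to the largest other survivor on $e$, shows that $e$ is not overloaded. If $e$ is tight for no survivor, apply rule 2 to the largest survivor on $e$.

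**Rejection probability.** Condition on $i\in R$. Rule 1 applies with probability at most $\sum_j\varepsilon\Pr[\ell(i,B)=j]\le\varepsilon$.

Rules 2 and 3 compare a total demand with a budget, which is $u_e$ or $u_e-d_j$. Say that a budget has *scale* $k$ if it lies in $[2^kd_i,2^{k+1}d_i)$. Consider rule 2, or rule 3 for a fixed $j\in R$ and a fixed $B_j$.

Fix $k\ge1$. Let $X$ be the total demand, excluding $i$, that the rule counts on the highest relevant edge of scale $k$. This bounds the corresponding demand on every relevant edge of that scale, so a violation at scale $k$ implies $X>2^{k-1}d_i$. By Claim 1, or by the capacity constraint for rule 2, we have $\mathbb EX\le\varepsilon2^{k+2}d_i\le2^{k-2}d_i$. Also $\operatorname{Var}X\le d_i\,\mathbb EX$. Chebyshev's inequality gives
$$\Pr[\text{violation at scale }k]\le64\varepsilon\,2^{-k}.\tag{2}$$
Rule 2 involves only scales $k\ge1$, so it applies with probability at most $64\varepsilon$.

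By Claim 1, rule 3 involves only scales $k\ge-1$. Given $j\in R$, a violation at scale $k$ has probability at most $4\cdot2^{-k}$. This follows from (2) for $k\ge1$ and is trivial otherwise.

Let $J_k$ be the set of tasks $j$ with a tight edge $e\in P_i$ for which $u_e-d_j$ has scale $k$. Each such task has $d_j>2^kd_i$. A feasible set contains at most two tasks of $J_k$. Indeed, among three, the one with the highest such edge would share it with the other two, whose demands exceed its budget. Hence $\sum_{j\in J_k}y_j\le2$, and rule 3 applies with probability at most $\sum_{k\ge-1}2\varepsilon\cdot4\cdot2^{-k}=32\varepsilon$. □

*Proof of Theorem 4* Apply Lemma 1 and sample each task independently with probability $\min\{y^1_i,y^2_i\}/400$. Apply Lemma 2 to this sample in both $I_1$ and $I_2$, and return the tasks that survive in both. A sampled task survives with probability at least $1-194/400>1/2$. □

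### 3.2 Instances close to a path

**Lemma 3** *Let $Q$ be a given path in $T$, possibly empty, and suppose that every task uses at most $r\ge1$ edges outside $Q$. Then there is a randomized polynomial-time $O(r)$-approximation.*

*Proof* Let $b_i$ be the least capacity on $P_i\cap Q$, with $b_i=\infty$ if $i$ uses no edge of $Q$. Call $i$ *large* if $d_i>b_i/8$, and *small* otherwise. We treat the two kinds separately and return the better solution.

**Large tasks.** Ignore the edges outside $Q$ and compute an $O(1)$-approximate solution $S$ on the path $Q$ [4]. We partition $S$ into $O(r)$ sets that are feasible in $T$, and take the heaviest.

Fix an edge $e\notin Q$, and let $z$ be the vertex of $Q$ closest to it. A task of $S$ that uses $e$ and has demand in $[2^k,2^{k+1})$ passes through $z$ and uses an edge of $Q$ of capacity less than $2^{k+4}$. It therefore uses the first such edge to the left or to the right of $z$. So there are at most 32 such tasks. It follows that, among the tasks of $S$ on $e$,

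- at most 256 have demand above $u_e/128$, and
- the others have total demand at most $32\sum_{k:\,2^k\le u_e/128}2^{k+1}\le u_e$.

Say that two tasks conflict if they share an edge $e\notin Q$ and the larger of their demands exceeds $u_e/128$. In order of non-increasing demand, each task conflicts with at most $256r$ earlier ones, so greedy coloring uses $O(r)$ colors. Within a color class, an edge $e\notin Q$ carries either a single task or only tasks of demand at most $u_e/128$. Each class is therefore feasible.

**Small tasks.** We use sampling with alteration, following [3, 5]. Let $x\in[0,1]^{\text{tasks}}$ be an optimal solution of the natural LP for the small tasks. Sample each task independently with probability $\varepsilon x_i$, where $\varepsilon=1/(4r+32)$. Task $i$ has *class* $k$ if $b_i\in[2^k,2^{k+1})$. Reject a sampled task $i$ if

- on some edge $e\in P_i\setminus Q$, the other sampled tasks have total demand above $u_e/2$, or
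- $i$ has class $k$, and on the leftmost edge of $P_i\cap Q$ the other sampled tasks of class $k$ have total demand above $2^{k-2}$.

Class $k$ has $x$-load at most $2^{k+2}$ on any edge of $Q$, because each of its tasks on that edge uses the nearest edge of capacity below $2^{k+1}$ weakly to the left or to the right. By Markov's inequality, a sampled task is rejected with probability at most $2\varepsilon r+16\varepsilon=1/2$.

If two survivors share an edge $e\notin Q$, then the first rule, applied to both, shows that $e$ is not overloaded. Now let $e\in Q$. Among the survivors of class $k$ on $e$, take one whose leftmost edge in $Q$ is furthest to the right. All the others use that edge, and its own demand is less than $2^{k-2}$. So class $k$ contributes at most $2^{k-1}$ on $e$. Only classes with $2^k\le u_e$ use $e$, and their contributions sum to at most $u_e$. □

### 3.3 Decomposing the tree

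*Proof of Theorem 2* The ratio $O(\log n)$ follows from Theorem 4 and centroid decomposition. It remains to obtain $O(t)$.

Root $T$ arbitrarily. A vertex is *deep* if a downward path with $t$ edges starts at it, and it is a *fork* if it has at least two deep children. A root-to-leaf path contains at most $t$ forks. Otherwise, following a deep child off the path at each of $t+1$ forks would give a comb with $t+1$ teeth of $t+1$ edges.

The *level* of a fork is the number of forks among its proper ancestors. For $h=0,\dots,t-1$, let $\mathcal T_h$ consist of the tasks for which $h$ is the smallest level of a fork on the path. Delete all forks of level less than $h$. Each remaining component contains at most one fork of level $h$, since the lowest common ancestor of two such forks is a fork of smaller level. Thus $\mathcal T_h$ splits into edge-disjoint intersecting instances, and Theorem 4 approximates it within $O(1)$.

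Each remaining task lies in a component of $T$ minus all forks. The deep vertices of such a component form a downward path $Q$, possibly empty. Every other edge of the component has a lower endpoint that is not deep, and a downward path contains at most $t$ such edges. So Lemma 3 applies in each component with $r=2t$.

OPT is at most the sum of the optima of these $t+1$ groups. The best of the $t+1$ solutions therefore has ratio $t\cdot O(1)+O(t)=O(t)$. □

## 4 Applications

**The dichotomy.** We deduce Theorem 1 from Theorems 2 and 3. If the comb number is bounded on $\mathcal C$, then Theorem 2 gives a constant ratio. Otherwise $\mathcal C$ contains every comb: take a tree containing a sufficiently large comb and contract all unneeded edges. A randomized constant-factor approximation for upward instances on $\mathcal C$ would then decide the NP-hard gap problem behind Theorem 3(a). Its error would be one-sided, since a feasible solution certifies its own value. This would give NP = RP. □

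**Caterpillars and spiders.** No vertex of a caterpillar has three non-leaf neighbors, so caterpillars have comb number at most 2. A spider has at most one vertex of degree above 2, so spiders have comb number at most 3. The trees of pathwidth 1 are the caterpillars.

**Corollary 1** *UFP has a randomized polynomial-time $O(1)$-approximation on spiders and on trees of pathwidth 1. On trees of pathwidth 2, every constant ratio is NP-hard to achieve.*

The APX-hardness reduction of [1] produces caterpillars. So for pathwidth 1 the constant cannot be improved to a PTAS unless P = NP.

## 5 Upward instances on combs

### 5.1 Blocking instances

We prove Theorem 3 through an auxiliary problem without demands.

**Definition 1** A *blocking instance* consists of a rooted tree and a set of weighted tasks partitioned into *bags*. Every task has a node as its *base*, and distinct tasks have distinct bases. Every bag has a node as its *exit*, which is an ancestor, not necessarily proper, of the bases of its tasks. The *route* of a task is the path from its base to the exit of its bag, including both ends.

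A set of tasks is *feasible* if it has at most one task from each bag and none of its tasks has its base on the route of another.

**Lemma 4** *In polynomial time, a blocking instance can be turned into an upward UFP instance on a comb with the same tasks, weights and feasible sets. The lengths of the teeth are the sizes of the bags.*

*Proof* Number the nodes $1,\dots,m$ in postorder, so that the subtree of $v$ is an interval $[a(v),v]$. The spine contains edges $e_1,\dots,e_m$ in this order, with
$$u_{e_v}=2^v+2^{a(v)}-1.$$
Directly after $e_v$, insert one edge of capacity $2^{m+1}$ for each bag with exit $v$, and attach the tooth of this bag at its far end. The task with base $v$ has demand $2^v$. Its path starts with $e_v$, follows the spine, and enters the tooth of its bag.

If a bag has demands $d_1>\dots>d_r$, its tooth has edges of capacities $d_1,\dots,d_r$, starting at the spine. Its $k$-th task uses the first $k$ of these edges. This is the staircase used for the integrality gap in [6]. Any one task fits on the tooth, and any two overload the last edge of the larger one.

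The inserted edges are never overloaded. Only tasks with base at most $v$ use $e_v$, so $e_v$ can be overloaded only if a task with base $v$ is selected. In that case the remaining capacity is $2^{a(v)}-1$. This suffices for all tasks with base less than $a(v)$ together, but not for any task with base in $[a(v),v-1]$. A task of the latter kind uses $e_v$ exactly when $v$ lies on its route. Hence the feasible sets agree.

Rooting the comb at the beginning of the spine makes the instance upward. □

### 5.2 Hardness

Fix a formula $\phi$ and an integer $H\ge2$, and let $C=1600/\varepsilon_0$. The *size* of a blocking instance is the larger of its number of nodes and the least common denominator of its weights. One round of the reduction has the following effect.

**Theorem 5** *Let $G$ be a blocking instance of size $m$, with optimum $V$ and integer total weight $W\le1+H3^H$. In time $(2m|\phi|)^{2^{O(H)}}$ we can construct a blocking instance $G'$ of size $(2m|\phi|)^{2^{O(H)}}$ and total weight $W+3^H$. Each of its bags is a copy of a bag of $G$ or has $3^H$ tasks. Its optimum $V'$ satisfies:*

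- *(Completeness) If $\phi$ is a yes-formula, then $V'\ge\left(1-\frac1{2H}\right)V+1$.*
- *(Soundness) If $\phi$ is a no-formula, then $V'\le\max\{V+1/H,\;C\}$.*

The proof is in Sect. 5.3. We first derive the hardness result.

*Proof of Theorem 3* Start with one node carrying one task of weight 1, and apply Theorem 5 $H$ times. For a yes-formula the final optimum is at least $\sum_{r<H}(1-\frac1{2H})^r\ge H/2$. For a no-formula it is at most $C+1$. By Lemma 4 we obtain, in time $|\phi|^{2^{O(H^2)}}$, an upward instance on a comb whose teeth have at most $3^H$ edges. The gap is $H/(2C+2)$.

For (a), take $H=\lfloor\log_3t\rfloor$. To bound the comb number, consider a subcomb with at least five teeth. Its second, third and fourth attachment vertices have degree 3, so they lie on the spine of our comb. Its third tooth is therefore contained in one of our teeth. Thus the comb number is at most $\max\{t,4\}$.

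For (b), take $H=\lfloor c_0\sqrt{\log\log|\phi|}\rfloor$ with $c_0>0$ a small constant. The reduction runs in time $|\phi|^{O(\log|\phi|)}$. Hence $\log\log n=O(\log\log|\phi|)$, and the gap is $\Omega(\sqrt{\log\log n})$. □

### 5.3 Proof of Theorem 5

#### 5.3.1 Gates

We first turn $G$ into a gadget that can let other tasks pass only by giving up a proportional part of its profit. Let $M=H(1+H3^H)$, so that $W/M\le1/H$.

A *gate* consists of $M$ generations of copies of $G$. The first generation is a single copy. In generations $1,\dots,M-1$, the base of every task receives the root of a new copy as an additional child. In generation $M$, the base of every task receives a new leaf, called a *port*.

Ports correspond to sequences $(j_1,\dots,j_M)$ of tasks of $G$. A *random port* is obtained by choosing the $j_r$ independently, taking task $j$ with probability $w_j/W$. We multiply the weights in each copy by $1/M$ times the probability that the random port lies below that copy.

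Routes stay inside their own copies. So the gate has total weight $W$ and optimum $V$. Given a solution, a port is *open* if no selected task has its base on the path from the port to the root of the gate. Otherwise it is *closed*.

**Lemma 5** *Every feasible solution of a gate has weight at most $(V+1/H)\cdot\Pr[\text{the random port is closed}]$.*

*Proof* Let $X_r\le V$ be the unscaled weight of the solution in the $r$-th copy above the random port. The weight of the solution is $\frac1M\mathbb E\sum_rX_r$.

Let $\tau$ be the first $r$ such that $j_r$ is selected in this copy, with $\tau=\infty$ if there is none. Given $j_1,\dots,j_{r-1}$, the task $j_r$ is selected with probability $X_r/W$. Therefore $\mathbb E\sum_{r\le\min\{\tau,M\}}X_r=W\Pr[\tau<\infty]$. The terms with $r>\tau$ contribute at most $MV\Pr[\tau<\infty]$. Finally, $\tau<\infty$ implies that the port is closed. □

#### 5.3.2 The construction

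Set
$$K=2\cdot3^H,\qquad D=2KH^2,\qquad\Lambda_h=3+3^2+\dots+3^h .$$
Let $\nu$ be the distribution of the variable in a uniformly random position of a uniformly random clause. We may assume that every variable occurs in $\phi$.

**Stages.** The root of $G'$ is a *junction* of depth 0. A junction of depth $s<D$ has one child for each variable, and this child is the root of a new gate. These gates belong to *stage* $s+1$, and their ports are the junctions of depth $s+1$.

The *random walk* moves from one junction to the next by choosing a variable according to $\nu$ and then a random port of its gate. We multiply the weights in each gate by $1/D$ times the probability that the walk from the root enters it. All gates together then have weight $W$.

**New bags.** The junctions at the $K$ depths $0,H^2,\dots,(K-1)H^2$ are the exits of new bags. For such a junction $z$, divide the next $\Lambda_H$ stages into $H$ *phases*, where phase $h$ has $3^h$ stages. These stages exist because $\Lambda_H\le K$.

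Consider the following experiment, which begins with one walker at $z$. At the start of each phase, every walker picks a uniformly random clause and splits into three walkers, which enter the gates of the three variables of that clause. All other choices are made as in the random walk, independently for different walkers. An outcome $\omega$ ends with $3^H$ walkers. The trajectory of a uniformly chosen walker is distributed as the random walk from $z$.

For every pair $(z,\omega)$, create a bag with exit $z$ and one task per final walker. The base of this task is a new leaf attached to the last junction of the walker. Its weight is
$$\frac1K\,\Pr[\text{the walk from the root visits }z]\cdot\Pr[\omega].$$
Choosing one task from every new bag gives weight 1, and the new tasks have total weight $3^H$.

Junctions are not bases, and the new leaves lie on no route but their own. Hence the route of a new task is free of other selected bases exactly when all ports reached by its walker are open.

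Every node of $G'$ is specified by $2^{O(H)}$ choices of variables, clauses, positions and nodes of $G$. Every weight is a product of $2^{O(H)}$ probabilities of such choices, the scaling factors $1/M$, $1/D$ or $1/K$, and at most one weight of $G$. This gives the bounds on size and running time.

#### 5.3.3 Completeness

Fix a satisfying assignment. In every new bag, exactly one walker chose a true variable at the start of each phase, and we select its task. We select nothing in the gates crossed by these walkers, and an optimal solution in every other gate. The resulting set is feasible, and its new tasks have weight 1.

A variable drawn from $\nu$ is true with probability $1/3$. Fix an exit depth and a stage in its phase $h$. The gate that the random walk enters in this stage is emptied on account of that exit depth with probability at most $3^{-h}$. So the expected number of emptied gates on the walk is at most $K\sum_{h=1}^H3^h3^{-h}=KH$. The gates retain weight at least $(1-KH/D)V=(1-\frac1{2H})V$.

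#### 5.3.4 Soundness

Let $\phi$ be a no-formula and fix a feasible solution of $G'$. For a new exit $z$, call a walker *alive* if all ports it has reached since leaving $z$ are open. Let $p(z)$ be the probability that some walker is alive after phase $H$.

The *run* of the random walk from $z$ is the longest initial sequence of stages, at most $\Lambda_H$ of them, in which it reaches open ports. Let $\rho(z)$ be the expected length of the run.

**Lemma 6** *With $\delta=\varepsilon_0/400$, we have $\rho(z)\ge\delta H^2p(z)$.*

*Proof* Assume $p(z)>0$. For a junction $v$ at the end of a phase of $z$, let $\pi(v)$ be the probability that a walker alive at $v$ has a descendant alive after phase $H$. Thus $\pi(v)=1$ at the end of phase $H$, and we put $\pi(z)=p(z)$. We use the potential $g(x)=6x+x^2$.

**Claim 2** *Suppose that a walker is alive at $v$ at the start of a phase, and let $\pi=\pi(v)$. The expected sum of $g(\pi(\cdot))$ over its children that are alive at the end of this phase is at least $g(\pi)+\varepsilon_0\pi^2/5$.*

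For a variable $x$, let $q_x$ be the probability that a child entering the gate of $x$ has a descendant alive after phase $H$. For a random clause $(x,x',x'')$, put
$$\sigma=q_x+q_{x'}+q_{x''},\qquad\kappa=q_xq_{x'}+q_xq_{x''}+q_{x'}q_{x''}.$$
The three children move independently, so
$$\pi=\mathbb E[\sigma-\kappa+q_xq_{x'}q_{x''}]\le\mathbb E[\sigma-2\kappa/3].$$
In particular $\mathbb E\sigma\ge\pi$, and hence $\mathbb E\sigma^2\ge\pi^2+\mathbb E(\sigma-\pi)^2$. Since $g$ is convex and $g(0)=0$, Jensen's inequality shows that the expected sum in the claim is at least
$$\mathbb E[g(q_x)+g(q_{x'})+g(q_{x''})]=\mathbb E[6\sigma+\sigma^2-2\kappa]\ge g(\pi)+\mathbb E[(\sigma-\pi)^2+2\kappa].$$

Set a variable $x$ to true if $q_x>\pi/2$. If a clause has at least two true positions, then $2\kappa\ge\pi^2/2$. If it has none, then $2\kappa\ge\sigma^2-\sigma\pi/2$, and so
$$(\sigma-\pi)^2+2\kappa\ge2\sigma^2-\tfrac52\sigma\pi+\pi^2\ge\tfrac7{32}\pi^2\ge\pi^2/5 .$$
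At least an $\varepsilon_0$ fraction of the clauses is of one of these two kinds. This proves the claim.

Let $Z_h$ be the expected number of walkers alive after phase $h$. It equals $3^h$ times the probability that the run has length at least $\Lambda_h$. Since phase $h$ has $3^h$ stages,
$$\rho(z)\ge\sum_{h=1}^HZ_h.\tag{3}$$

Let $U_h$ be the expected sum of $g(\pi(\cdot))$ over these walkers, so that $U_0\ge6p(z)$. Put $\gamma=\varepsilon_0/245$. Claim 2, the bound $g(x)\le7x$ on $[0,1]$ and the Cauchy–Schwarz inequality give
$$U_{h+1}\ge U_h+\gamma\,U_h^2/Z_h\qquad(0\le h<H).$$
As $U_h\le7Z_h$, we have $\gamma U_h/Z_h\le1$. Therefore $1/U_h-1/U_{h+1}\ge\gamma/(2Z_h)$. Summing, and using Cauchy–Schwarz and (3), we obtain
$$\frac1{6p(z)}\ge\frac\gamma2\sum_{h=1}^{H-1}\frac1{Z_h}\ge\frac{\gamma(H-1)^2}{2\rho(z)}.$$
Hence $\rho(z)\ge3\gamma(H-1)^2p(z)\ge\delta H^2p(z)$. □

An open port may serve many exits, so we must avoid counting it repeatedly. Let $F$ be the expected fraction of the $D$ stages in which the walk from the root reaches an open port. By Lemma 5, the selected tasks in the gates have weight at most $(1-F)(V+1/H)$.

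Let $z_1,\dots,z_K$ be the new exits visited by this walk. The selected new tasks have weight at most $\frac1K\mathbb E\sum_rp(z_r)$. Call $z_r$ *fresh* if $r=1$ or if the walk reached a closed port in one of the $H^2$ stages from $z_{r-1}$ to $z_r$. Whether $z_r$ is fresh is determined by $z_r$ itself.

A closed port separates any two fresh exits, so their runs occupy disjoint sets of stages. Lemma 6 gives
$$\mathbb E\sum_{r:\ z_r\text{ fresh}}p(z_r)\le\frac1{\delta H^2}\,\mathbb E\sum_{r:\ z_r\text{ fresh}}\rho(z_r)\le\frac{FD}{\delta H^2}.$$
Every exit that is not fresh is preceded by its own block of $H^2$ stages with open ports. The expected number of such exits is therefore at most $FD/H^2$. Consequently, the selected new tasks have weight at most
$$\frac{FD}{KH^2}\left(\frac1\delta+1\right)\le\frac{4F}\delta=CF.$$

The whole solution thus has weight at most $(1-F)(V+1/H)+CF\le\max\{V+1/H,\,C\}$. This completes the proof of Theorem 5. □
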